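# The Price of Temporal Low-Rankness in Smooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The zeroth-order (ZO) optimizer TeZO rests on the observation that the gradients of a training run, stacked along time, form a tensor of approximately low rank. We determine what this property costs in the worst case. Consider $L$-smooth convex matrix losses with gradients of rank at most $k$, a minimizer within distance $R$, and gradient noise of variance $\sigma^2$. Require that the true gradients at all queried points lie, up to a fixed relative error, in the span of $r=kS$ rank-one matrices chosen in hindsight. For small $\varepsilon$, for $1\le S\le\sqrt{LR^2/\varepsilon}$, and for matrices of size at least $k\times Cr$, the optimal number of stochastic first-order calls for error $\varepsilon$ is

$$\tilde\Theta\left(\frac{LR^2}{\varepsilon S}+\frac{L\sigma^2R^4}{\varepsilon^3S^2}\right).$$

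Without noise, the bounds match up to a constant. At bounded $S$, the optimal rates $T^{-2}$ and $T^{-1/2}$ therefore fall to $T^{-1}$ and, up to logarithms, $T^{-1/3}$. The lower bound covers all randomized methods, including ZO methods. We also show that at bounded $S$ the exponent in TeZO's stated stationarity rate cannot be improved by two-point methods, even on convex losses.

## 1. Introduction

ZO methods fine-tune large language models with forward passes alone (Malladi et al., 2023). Several of them exploit the low rank of each gradient (Chen et al., 2024; Yu et al., 2024). Sun et al. (2025) add a second observation: gradients at different iterations stay close to one common subspace. Their method, TeZO, combines the two through a canonical polyadic (CP) decomposition,

$$Z_t=\sum_{s=1}^r\tau_{s,t}\,u_sv_s^\top, \tag{1}$$

in which only the coefficients $\tau_{s,t}$ change with time. They state that this structure leaves the usual convergence rate intact.

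**Motivation.** Temporal low-rankness is a property of a run, so it depends on the optimizer as well as on the loss. A natural way to improve on TeZO is to seek faster optimizers whose gradients are still described by (1) with a small $r$. Classical lower bounds do not involve $r$ and say nothing against this. This leads to our question: *how fast can any method converge while its gradients keep a low rank along time?*

We answer it for smooth convex losses and first-order (FO) access. Put $Q=LR^2/\varepsilon$ and $V=\sigma^2R^2/\varepsilon^2$. Table 1 shows that the critical rank is $k\sqrt Q$. Going below it by some factor multiplies the optimization term by that factor and the statistical term by its square.

**Table 1.** FO calls needed for error $\varepsilon$, for wide enough matrices. In the last two rows the tolerance is fixed, and logarithms are omitted when $\sigma>0$.

| CP rank of the gradients | Calls | Source |
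|---|---|---|
| unrestricted | $\sqrt Q+V$ | Nemirovski & Yudin (1983); Lan (2012) |
| $kS$, with $1\le S\le\sqrt Q$ | $Q/S+QV/S^2$ | Theorems 1 and 2 |
| $k$ | $Q+QV$ | the case $S=1$ |

The contributions are the following.

- We prove the lower bound for all adaptive randomized methods, with no restriction on updates or memory. The hard loss depends on only $O(S)$ coordinates, so the bound remains meaningful for ZO methods.
- We give a matching FO method. It runs in $S$ stages, and within a stage the gradient keeps an almost constant direction.
- Under the smoothness and noise assumptions of Sun et al., we show that two-point methods with bounded $S$ need $\Omega(\gamma^{-4})$ calls to reach gradient norm $\gamma$, even on convex losses.

## 2. Related Work

**Low-rank gradient trajectories.** Gur-Ari et al. (2018) observed that training gradients concentrate in a small subspace. Xu et al. (2026) and Liao & Kyrillidis (2026) study why such subspaces arise in neural networks. Calvo (2026) proves upper bounds in terms of the measured predictability of the gradient sequence and relates it to a temporal rank. These works explain or exploit the phenomenon.

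**Oracle complexity.** The unrestricted complexity in high dimension is $\Theta(\sqrt Q+V)$. Foster et al. (2019) treat the gradient-norm criterion. Stronger lower bounds are known under limited memory (Menart et al., 2026) and for gradient descent with step-size schedules (Ma & Chen, 2026). Our hard loss uses the smoothing of Nesterov (2005); smoothed maxima are standard hard instances (Guzmán & Nemirovski, 2015). Hiding gradient information with Bernoulli noise follows Arjevani et al. (2019).

**Acceleration and homotopy.** Our outer loop is an accelerated inexact proximal scheme in the manner of Monteiro & Svaiter (2013). Curves along which a vector field keeps its direction underlie the global Newton method (Branin, 1972; Smale, 1976). Our rate has the same form as two terms in the FedAc upper bound of Yuan & Ma (2020), with $S$ in place of the number of communication rounds.

**This work.** We treat the rank of the gradient trajectory as a resource. We know of no earlier trade-off between this rank and oracle complexity.

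## 3. Preliminaries

**Notations.** Parameters are matrices $W\in\mathbb R^{m\times n}$ with the Frobenius inner product. We use lowercase letters when the matrix shape plays no role. The loss is $f(W)=\mathbb E_\xi f(W,\xi)$, with minimum $f_\star$. We write $H_t=\sum_{j\le t}1/j$.

**Oracles.** An *FO call* names one or two points, draws a fresh $\xi$, and returns $f(\cdot,\xi)$ and $\nabla f(\cdot,\xi)$ at those points. A *ZO call* names two points and returns only $f(W,\xi)-f(W',\xi)$, as in TeZO. An FO call can simulate a ZO call. A *method* is any adaptive randomized rule that knows the problem constants, makes at most $T$ calls, and outputs a point $\hat W$.

**Temporal low-rankness.** Fix a tolerance $\alpha\in(0,1)$. A run has *CP rank at most $r$* if there are vectors $u_1,v_1,\dots,u_r,v_r$ such that every named point $W$ satisfies

$$\min_{\tau\in\mathbb R^r}\Big\|\nabla f(W)-\sum_{s=1}^r\tau_su_sv_s^\top\Big\|\le\alpha\|\nabla f(W)\|. \tag{2}$$

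The factors may be chosen after the run. For $m=1$, condition (2) says that all gradients are close to one $r$-dimensional subspace. By flattening, the case $m=k=1$ thus covers temporal rank alone, with no assumption on individual gradients.

We impose (2) at every query because an average over time can be made small just by repeating one query. We impose it on gradients rather than updates because updates with frozen factors need not converge at all. For $r<mn$ they stay in a proper affine subspace, which can miss the minimizer of $\frac12\|W-W_\star\|^2$. (The convergence proof of Sun et al. averages over the factors at each step, while their algorithm draws them once.)

Throughout, $1\le k\le\min(m,r)$ and

$$S=\lfloor r/k\rfloor,\qquad K=\Big\lceil\frac{2r}{k(1-\alpha^2)}\Big\rceil,\qquad\text{so that}\quad S\le K\le\frac{5S}{1-\alpha^2}.$$

## 4. Methodology

This section describes the hard loss and then the method that matches it.

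### 4.1 A Loss That Forces New Directions

For $b\in[0,1]^K$ and $\mu>0$, define the smoothed $\ell_\infty$ distance

$$\phi_b(x)=\max_{\|q\|_1\le1}\Big\{\langle q,x-b\rangle-\frac\mu2\|q\|_2^2\Big\},\qquad x\in\mathbb R^K. \tag{3}$$

Assume $n\ge kK$. The matrices $E_i=k^{-1/2}\sum_{j=1}^ke_je_{(i-1)k+j}^\top$, for $i\le K$, are orthonormal. Given a slope $\ell$ and a length $\omega$, set

$$f_b(W)=\ell\omega\,\phi_b(x(W)),\qquad x_i(W)=\frac{\langle E_i,W\rangle}{\omega},\qquad\mu=\frac{\ell}{L\omega}. \tag{4}$$

A method must locate every $b_i$. At a given point, coordinate $i$ is either invisible or takes over the whole gradient, unless $b_i$ falls in a set of length $4\mu$. Each coordinate that takes over uses about $k$ units of CP rank. To save rank, the method must therefore scan for $b_i$ at resolution $\mu$.

### 4.2 Descent with a Fixed Gradient Direction

Divide $f$ by $L$, so that $L=1$, and put $\theta=\alpha/10$. Starting from $y$, let $a$ be the direction of the estimated gradient at $y$. We run gradient descent on

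$$F(w)=f(w)-G\langle a,w\rangle+\frac{\|w-y\|^2}{2\lambda}. \tag{5}$$

With $h=(y-w)/\lambda$, we have

$$\nabla f(w)=Ga+h+\nabla F(w). \tag{6}$$

The gradient of $f$ points almost along $a$ as long as the last two terms are $O(\theta G)$. We lower the level $G$ when $h$ is small and double $\lambda$ otherwise. The procedure stops when $G$ reaches a floor $\Gamma$ or $\lambda$ would exceed a cap $\Lambda$, which is a power of two.

### 4.3 Acceleration across Stages

The procedure returns a point that can stand in for a proximal step of size $\eta=\theta^2\Lambda/5$. Algorithm 1 accelerates $S$ such steps. In it, $\hat\nabla f$ is a robust minibatch estimate, specified in Appendix A.2, and $\hat\nabla F=\hat\nabla f-Ga-h$. In line 4, one estimate per point serves for both the test and the step.

**Algorithm 1.** Accelerated descent with $S$ gradient directions.

Set $w_0=z_0=0$. For $j=1,\dots,S$, compute

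$$y_j=\frac{(j-1)w_{j-1}+2z_{j-1}}{j+1},\qquad w_j=\mathrm{Straight}(y_j),\qquad z_j=z_{j-1}-\eta j\,\tilde g_j,$$

where $\tilde g_j$ averages $\max\{1,\lceil\sigma^2/\Gamma^2\rceil\}$ fresh stochastic gradients at $w_j$. Output $w_S$.

**Function** $\mathrm{Straight}(y)$:

1. Compute $\hat g=\hat\nabla f(y)$. If $\|\hat g\|\le\Gamma$, return $y$.
2. Set $G=G_0=\|\hat g\|$, $a=\hat g/G_0$, $\lambda=1$ and $w=y$.
3. Repeat lines 4–7. Each repetition is a *round*.
4. While $\|\hat\nabla F(w)\|>\theta G/10$, set $w\leftarrow w-\frac12\hat\nabla F(w)$.
5. If $\|h\|\le\theta G$, set $G\leftarrow(1-\theta)G$, and return $w$ if now $G\le\Gamma$.
6. Else, if $\lambda<\Lambda$, set $\lambda\leftarrow2\lambda$.
7. Else, return $w$.

## 5. Theoretical Analysis

We now state the guarantees. Appendix A contains the proofs.

**Assumption 1.** The loss $f$ is convex and $L$-smooth, attains its minimum, and satisfies $\operatorname{rank}\nabla f(W)\le k$ for all $W$.

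**Assumption 2.** For all $W$, $\mathbb E\nabla f(W,\xi)=\nabla f(W)$ and $\mathbb E\|\nabla f(W,\xi)-\nabla f(W)\|^2\le\sigma^2$.

A *problem* is a stochastic loss satisfying both assumptions. It is *sample-smooth* if, in addition, every $f(\cdot,\xi)$ is convex and $L$-smooth. Sample-smooth problems meet the smoothness and noise conditions of Sun et al.

**Theorem 1 (Lower Bound).** *Let $n\ge kK$ and $Q\ge288K$. Consider problems with a minimizer of norm at most $R$. Say that a method succeeds on a problem if, with probability at least $2/3$, its run has CP rank at most $r$ and $f(\hat W)-f_\star\le\varepsilon$.*

*(i) A method that succeeds on all these problems with $T$ FO calls has*

$$T\ge\frac{Q}{1152K}\Big(1+\frac{V}{576K}\Big).$$

*(ii) A method that succeeds on all the sample-smooth ones with $T$ ZO calls has $T\ge2^{-22}\,QV/K^3$.*

**Remark 1.** Fix $\alpha$ and let the matrices be wide enough. By (i), guaranteeing the accelerated error $O(LR^2/T^2)$ requires $r=\Omega(kT)$, the order of the trivial bound for $T$ calls. For fixed $L,R,\sigma>0$, guaranteeing error $O(T^{-1/2})$ requires $r=\Omega(kT^{1/4})$.

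The effect is already present in fixed dimension. Take $m=k=1$, $n=K$ and $\sigma=0$. The center-of-gravity method needs only $O(n\log Q)$ calls. Keeping the gradients near a subspace whose dimension is a fixed fraction of $n$ raises this to $\Omega(Q/n)$.

**Theorem 2 (Upper Bound).** *Let $S\le\sqrt Q$. On every problem with a minimizer of norm at most $R$, Algorithm 1 with the parameters (13) has CP rank at most $r$ and error at most $\varepsilon$ with probability at least $4/5$. It uses*

$$T=O_\alpha\Big(\frac QS\Big(1+\frac VS\Big)\log^3(2Q)\Big)$$

*FO calls. If $\sigma=0$, it always succeeds and uses $O(\alpha^{-3}\log(2/\alpha)\,Q/S)$ calls.*

**Remark 2.** Since $K=\Theta_\alpha(S)$, there is a constant $C_\alpha$ such that Theorems 1(i) and 2 both apply whenever $n\ge C_\alpha r$, $Q\ge C_\alpha$ and $S\le\sqrt Q$. This gives Table 1. In this range the optimal error is, up to logarithms,

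$$\frac{LR^2}{TS}+\Big(\frac{L\sigma^2R^4}{TS^2}\Big)^{1/3}.$$

In the limit of vanishing perturbation, a ZO call is a directional derivative. One such call per entry yields a stochastic gradient satisfying Assumption 2. In that model the complexity therefore lies between the lower bound of Theorem 1(i) and $mn$ times the upper bound of Theorem 2.

**Theorem 3 (Stationarity).** *Let $n\ge kK$ and $P=LD_0/\gamma^2\ge48K$. Consider problems with $f(0)-f_\star\le D_0$. Define success as in Theorem 1, with the accuracy condition replaced by $\|\nabla f(\hat W)\|\le\gamma$.*

*(i) Success on all these problems requires at least $\frac{P}{192K}\big(1+\frac{\sigma^2}{4K\gamma^2}\big)$ FO calls.*

*(ii) Success on all the sample-smooth ones requires at least $\frac{LD_0\sigma^2}{4608K^3\gamma^4}$ ZO calls.*

*(iii) Success on all these problems is possible with CP rank at most $k$ and $O_\alpha\big(P(1+\sigma^2/\gamma^2)\log^3(2P)\big)$ FO calls.*

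**Remark 3.** Sun et al. state the rate $\sqrt{mnLD_0\sigma^2/T}$ for the squared gradient norm. By (ii), no two-point method that keeps $r/k$ bounded can improve its exponent in $T$, even on convex losses with rank-one gradients. Without the rank condition, convex problems need only $\tilde O(\sqrt P+\sigma^2/\gamma^2)$ FO calls (Foster et al., 2019). By (i) and (iii), bounded $r/k$ raises this to $\tilde\Theta(P+P\sigma^2/\gamma^2)$, which is the complexity of the nonconvex problem (Arjevani et al., 2019).

## 6. Conclusion

On smooth convex losses, temporal low-rankness can always be enforced, and we have determined its worst-case FO cost: up to constants without noise, and up to logarithms with noise. These bounds do not say that a particular fine-tuning task is a hard instance. We have not determined the sharp dependence on $\alpha$, the sharp dimension factor for ZO calls, or the sharp power of $r$ for sample-smooth problems. The upper bounds use convexity.

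## A. Proofs of Main Theorems

### A.1 Proof of Theorem 1

The function $\phi_b$ is convex and $1/\mu$-smooth, and its gradient is the unique maximizer $q$ in (3) (Nesterov, 2005). By the KKT conditions, $q$ is the maximizer exactly when, for some $\nu\ge0$,

$$q_j=\frac{\operatorname{sign}(x_j-b_j)\,(|x_j-b_j|-\nu)_+}{\mu},\qquad\|q\|_1\le1,\qquad\nu(1-\|q\|_1)=0. \tag{7}$$

Testing $q=0$ and $q=\pm e_j$ in (3) gives

$$\phi_b(x)\ge0=\phi_b(b),\qquad\phi_b(x)\ge\|x-b\|_\infty-\mu/2. \tag{8}$$

The gradient $\nabla f_b=\ell\sum_iq_iE_i$ has norm at most $\ell$ and is supported on $k$ rows. Its Lipschitz constant is at most $\ell/(\omega\mu)=L$. So $f_b$ satisfies Assumption 1. Its minimum is $0$, attained at $\omega\sum_ib_iE_i$, a point of norm at most $\omega\sqrt K$.

We use two noise models, both satisfying Assumption 2.

- *Erasure noise:* $f(W,\xi)=\xi f_b(W)/p$, where $\xi\sim\mathrm{Bernoulli}(p)$ and $1/p=1+\sigma^2/\ell^2$. The variance is at most $\ell^2(1/p-1)=\sigma^2$.
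- *Gaussian noise* (for $\sigma>0$): $f(W,\xi)=f_b(W)+\sum_j\xi_j\langle E_j,W\rangle$, where $\xi\sim\mathcal N(0,\frac{\sigma^2}KI_K)$. This problem is sample-smooth.

Fix an index $i$. Define $\phi^{-i}$ and $f^{-i}$ by adding the constraint $q_i=0$ in (3), and let $\nu_i(x)$ be the multiplier in (7) for this reduced problem. None of these depends on $b_i$. For the index $i$, call a point with coordinates $x$

- *silent* if $|x_i-b_i|\le\nu_i(x)$,
- *exposed* if $|x_i-b_i|\ge\nu_i(x)+2\mu$,
- *borderline* otherwise.

**Lemma 1.** *At a silent point, $f_b$ and $f^{-i}$ have the same value and gradient. At an exposed point, $\nabla f_b=\pm\ell E_i$. A run of CP rank at most $r$ names exposed points for at most $K/2$ indices.*

*Proof.* At a silent point, the reduced maximizer satisfies (7) for the full problem with $\nu=\nu_i(x)$.

The reduced conditions give $|x_j-b_j|\le\nu_i(x)+\mu$ for all $j\ne i$. Hence, at an exposed point, $q=\operatorname{sign}(x_i-b_i)e_i$ satisfies (7) with $\nu=|x_i-b_i|-\mu$.

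Let $\Pi$ be the orthogonal projector onto the span of $v_1,\dots,v_r$. If $\pm\ell E_i$ is a gradient satisfying (2), then $\|E_i(I-\Pi)\|\le\alpha$, so $\|E_i\Pi\|^2\ge1-\alpha^2$. Since $\sum_iE_i^\top E_i\preceq I/k$, we have $\sum_i\|E_i\Pi\|^2\le r/k$. There are therefore at most $r/(k(1-\alpha^2))\le K/2$ such indices. ∎

**Lemma 2.** *Let $b$ be uniform on $[0,1]^K$. Suppose that, with probability at least $2/3$, the run has CP rank at most $r$ and $\|x(\hat W)-b\|_\infty\le1/12$. Then*

$$T\ge\frac1{48\mu p}\quad\text{for FO calls with erasure noise},$$

$$T\ge\frac{\sigma^2}{288\mu K\ell^2}\quad\text{for ZO calls with Gaussian noise}.$$

*Proof.* Fix $i$. Let $\mathcal A_i$ be the event that $|x_i(\hat W)-b_i|\le1/12$ and no named point is exposed for $i$. Consider three runs with the same $b$, noise and internal randomness.

- The *true* run is answered using $f_b$.
- The *deleted* run is answered using $f^{-i}$.
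- The *hybrid* run is answered using $f^{-i}$ on calls that contain an exposed point, and using $f_b$ on all other calls.

The true and hybrid runs agree until an exposed point has been named. So $\mathcal A_i$ has the same probability in both. By Lemma 1, the hybrid and deleted oracles can differ only on calls that contain a borderline point.

In the deleted run, $b_i$ remains uniform given the whole transcript, the output and the other coordinates of $b$. Thus $|x_i(\hat W)-b_i|\le1/12$ has probability at most $1/6$. Each named point is borderline with probability at most $4\mu$. Hence the expected number of calls containing a borderline point is at most $8\mu T$.

We now bound the total variation distance between the deleted and hybrid runs, viewed as joint laws of $b$, the internal randomness and the answers.

With erasure noise, the runs can first separate only at a borderline call of the deleted run with $\xi=1$. Since $\xi$ is fresh, the distance is at most $\beta:=8\mu pT$.

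With Gaussian noise, put $D=\omega\|x(W)-x(W')\|_2$ for a ZO call. If $D=0$, both answers are zero. Otherwise both are Gaussian with variance $\sigma^2D^2/K$. Their means differ by at most $2\ell D$, because $\phi_b$ and $\phi^{-i}$ are $1$-Lipschitz. A borderline call thus contributes at most $2K\ell^2/\sigma^2$ to the KL divergence, and other calls contribute nothing. The chain rule gives

$$\mathrm{KL}(\text{deleted}\,\|\,\text{hybrid})\le16\mu TK\ell^2/\sigma^2.$$

By Pinsker's inequality, the distance is at most $\beta:=\sqrt{8\mu TK\ell^2/\sigma^2}$.

In either model, $\Pr(\mathcal A_i)\le1/6+\beta$ in the true run. On the event in the hypothesis, Lemma 1 shows that at least $K/2$ of the events $\mathcal A_i$ occur. Markov's inequality gives $2/3\le2(1/6+\beta)$. Hence $\beta\ge1/6$, which is the claim. ∎

To prove Theorem 1, take

$$\omega=\frac R{\sqrt K},\qquad\ell=\frac{24\varepsilon\sqrt K}R.$$

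Then $\ell\omega=24\varepsilon$, $\mu=24K/Q\le1/12$ and $\sigma^2/\ell^2=V/(576K)$. If $f_b(\hat W)\le\varepsilon$, then (8) gives $\|x(\hat W)-b\|_\infty\le1/24+\mu/2\le1/12$. So Lemma 2 applies. Its first bound is (i). Its second bound is $QV/(288\cdot24\cdot576\,K^3)\ge2^{-22}QV/K^3$, which gives (ii); for $\sigma=0$, (ii) is trivial. ∎

### A.2 Proof of Theorem 2

Dividing $f$ by $L$ leaves $Q$ and $V$ unchanged, so take $L=1$. We repeatedly use monotonicity of the gradient: $\langle\nabla f(w)-\nabla f(w'),w-w'\rangle\ge0$.

We first show that estimation errors raise the gradient norm only logarithmically. The last step of the proof adapts the suffix averaging of Shamir & Zhang (2013).

**Lemma 3.** *Let $F$ be convex and $2$-smooth, and let $w_{t+1}=w_t-\frac12(\nabla F(w_t)+\chi_t)$ with $\|\chi_t\|\le\zeta$. Then $c_t=\|\nabla F(w_t)\|$ satisfies $c_t\le c_0+2\zeta H_t$.*

*Proof.* Convex $2$-smooth functions satisfy

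$$F(w)\ge F(w')+\langle\nabla F(w'),w-w'\rangle+\tfrac14\|\nabla F(w)-\nabla F(w')\|^2.$$

With $w=w_j$ and $w'=w_{j+1}$, this gives

$$F(w_j)-F(w_{j+1})\ge\tfrac14(c_j^2+c_{j+1}^2)-\tfrac12\zeta c_{j+1}.$$

For $i<t$, convexity gives $F(w_i)-F(w_t)\le\frac12c_i\sum_{j=i}^{t-1}(c_j+\zeta)$. Combining the two and using $c_j^2-2c_ic_j\ge-c_i^2$, we obtain

$$\sum_{j=i+1}^t(c_j-\zeta)^2\le(t-i)(c_i+\zeta)^2.$$

Let $M_i$ be the mean of $c_i,\dots,c_t$. Jensen's inequality yields $M_{i+1}\le c_i+2\zeta$. Therefore

$$M_{i+1}-M_i=\frac{M_{i+1}-c_i}{t-i+1}\le\frac{2\zeta}{t-i+1}.$$

Summing over $1\le i<t$ gives $c_t=M_t\le M_1+2\zeta(H_t-1)\le c_0+2\zeta H_t$. ∎

**Lemma 4.** *Suppose every estimate in $\mathrm{Straight}(y)$ has error at most $\zeta=\theta\Gamma/(100H_{1000\Lambda})$. Then:*

*(a) The gradient $g$ of $f$ at any queried point is within $\alpha\|g\|$ of the span of $\nabla f(y)$.*

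*(b) The function stops after $O(\Lambda\theta^{-1}\log(1/\theta))$ estimates.*

*(c) The output $w$ and $g=\nabla f(w)$ satisfy either $\langle g,y-w\rangle\ge\eta\|g\|^2$, or both $\|g\|\le2\Gamma$ and $\|y-w\|\le2\theta\Lambda\Gamma$.*

*Proof.* A return in line 1 satisfies all three claims. Otherwise every round has $G>\Gamma$, so $\zeta\le\theta G/100$. Write $g=\nabla f(w)$ and $d=y-w=\lambda h$. Let $w^*$ minimize the current $F$, and put $h^*=(y-w^*)/\lambda$. The function $F$ is $2$-smooth and $1/\lambda$-strongly convex, so $\|h-h^*\|\le\|\nabla F(w)\|$.

We show by induction that each round starts with

$$\|h^*\|\le3\theta G,\qquad\|\nabla F(w)\|\le2\theta G. \tag{9}$$

In the first round, $h=0$ and $\|\nabla F(y)\|\le\zeta$, so (9) holds.

*Within a round.* By (9), the initial gap $F(w)-F(w^*)$ is at most $2\lambda\theta^2G^2$. A step is taken only when $\|\hat\nabla F\|>\theta G/10\ge10\zeta$. By smoothness, it decreases $F$ by at least

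$$\tfrac14\|\hat\nabla F\|^2-\tfrac12\zeta\|\hat\nabla F\|\ge\tfrac15\|\hat\nabla F\|^2\ge\theta^2G^2/500.$$

So the round has at most $1000\lambda$ steps. Since the gap never increases, strong convexity gives $\|h-h^*\|\le2\theta G$ throughout. Lemma 3 gives $\|\nabla F(w)\|\le3\theta G$ throughout. By (6), every point of the round satisfies

$$\|h\|\le5\theta G,\qquad\|g-Ga\|\le8\theta G,\qquad\|g\|\le2G. \tag{10}$$

At the end of line 4 we also have $\|\nabla F(w)\|\le\theta G/10+\zeta\le\theta G/8$.

*Between rounds.* Suppose line 5 lowers the level. The new $\nabla F(w)$ has norm at most $\frac98\theta G$, in terms of the old level. The new $h^*$ has norm at most $\|h\|+\frac98\theta G\le\frac{17}8\theta G$. The new level is at least $0.9G$, so (9) holds again.

Suppose line 6 doubles $\lambda$. The old $h$ has norm at most $\frac{25}8\theta G$, and $\nabla F(w)$ changes by $h/2$. Its new norm is thus at most $\frac{27}{16}\theta G$. Let $\bar h$ be the new value of $h^*$. The two minimizers are $y-\lambda h^*$ and $y-2\lambda\bar h$, where $f$ has gradients $Ga+h^*$ and $Ga+\bar h$. Monotonicity gives $\langle h^*-\bar h,2\bar h-h^*\rangle\ge0$. Hence $\langle h^*-\bar h,\bar h\rangle\ge0$, so $\|\bar h\|\le\|h^*\|$. This completes the induction.

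*Proof of (a).* By (10), the angle between $g$ and $a$ has sine at most $8\theta$. The angle between $\nabla f(y)$ and $a$ has sine at most $\zeta/G_0\le\theta$. Sines of angles between lines obey the triangle inequality, and $9\theta<\alpha$.

*Rounds that end in line 6 or 7.* Here $\|h\|>\theta G$. We claim that

$$\langle g-Ga,d\rangle\ge\tfrac78\theta G\|d\|,\qquad\langle a,d\rangle>0. \tag{11}$$

The first inequality follows from (6), since $d$ is a positive multiple of $h$ and $\|\nabla F(w)\|\le\theta G/8$. Monotonicity between $y$ and $w$ then gives

$$(G_0-G)\langle a,d\rangle\ge(\tfrac78\theta G-\zeta)\|d\|>0.$$

As $G\le G_0$, the second inequality follows.

*Proof of (b).* Fix a value of $\lambda$, and let $G'$ be the level of the first round that uses it. We show that every round using it has level $G\ge\theta G'/80$. Let $g,d$ be the values at the end of such a round.

If $\lambda=1$, then smoothness and (10) give $G'=G_0\le\zeta+\|g\|+\|d\|\le3G$, which suffices.

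If $\lambda\ge2$, let $g',d'$ be the final values of the round that doubled $\lambda/2$. They satisfy (11) at level $G'$, and $\|d'\|>\theta\lambda G'/2$. We may assume $G\le G'/32$. Then (10) and (11) give

$$\begin{aligned}\langle g'-g,d'\rangle&=(G'-G)\langle a,d'\rangle+\langle g'-G'a,d'\rangle-\langle g-Ga,d'\rangle\\&\ge\big(\tfrac78\theta G'-8\theta G\big)\|d'\|\ge\tfrac14\theta^2\lambda G'^2.\end{aligned}$$

On the other hand, monotonicity and (10) give

$$\langle g'-g,d'\rangle\le\langle g'-g,d\rangle\le4G'\cdot5\theta\lambda G.$$

Hence $G\ge\theta G'/80$.

Consecutive rounds with the same $\lambda$ lower the level by the factor $1-\theta$. So there are at most $1+\theta^{-1}\ln(80/\theta)$ of them, each using at most $1000\lambda+1$ estimates. Summing over $\lambda=1,2,4,\dots,\Lambda$ proves (b).

*Proof of (c).* On a return in line 7, (10) and (11) give

$$\langle g,d\rangle\ge\tfrac78\theta^2\Lambda G^2\ge\tfrac7{32}\theta^2\Lambda\|g\|^2\ge\eta\|g\|^2.$$

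On a return in line 5, the last round had level $G\le\Gamma/0.9$. Then $\|g\|\le(1+\frac98\theta)G\le2\Gamma$ and $\|d\|\le\theta\Lambda G\le2\theta\Lambda\Gamma$. ∎

We now prove Theorem 2. First consider an *ideal run*, in which any estimate $\hat\nabla f$ with error above $\zeta$ is replaced by the exact gradient. The averages $\tilde g_j$ are left unchanged. Lemma 4 applies to every stage of this run.

**Rank.** Each $\nabla f(y_j)$ is a sum of at most $k$ rank-one matrices. By Lemma 4(a), these at most $kS\le r$ matrices witness (2).

**Error.** Let $g_j=\nabla f(w_j)$. Since $\theta\Lambda=5\eta/\theta$ and $\theta\le1/10$, both cases of Lemma 4(c) imply

$$\langle g_j,y_j-w_j\rangle\ge\eta\|g_j\|^2-21\eta\Gamma^2/\theta. \tag{12}$$

Let $w_\star$ be a minimizer of norm at most $R$. Put $A_j=\eta j(j+1)/2$ and

$$\Phi_j=A_j(f(w_j)-f_\star)+\tfrac12\|z_j-w_\star\|^2.$$

We have $A_j=A_{j-1}+\eta j$ and $A_jy_j=A_{j-1}w_{j-1}+\eta jz_{j-1}$. By convexity, the first term of $\Phi$ increases at stage $j$ by at most

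$$A_{j-1}\langle g_j,w_j-w_{j-1}\rangle+\eta j\langle g_j,w_j-w_\star\rangle=A_j\langle g_j,w_j-y_j\rangle+\eta j\langle g_j,z_{j-1}-w_\star\rangle.$$

Given the past, $\tilde g_j$ has mean $g_j$ and variance at most $\Gamma^2$. So the second term increases in conditional expectation by at most

$$-\eta j\langle g_j,z_{j-1}-w_\star\rangle+\tfrac12\eta^2j^2(\|g_j\|^2+\Gamma^2).$$

Add these bounds, and use (12) and $\frac12\eta^2j^2\le\eta A_j$. This gives $\mathbb E\Phi_j\le\mathbb E\Phi_{j-1}+22\eta A_j\Gamma^2/\theta$. Since $\Phi_0\le R^2/2$,

$$\mathbb Ef(w_S)-f_\star\le\frac{R^2}{\eta S^2}+\frac{22\eta S\Gamma^2}\theta.$$

Choose

$$\Lambda=\text{the least power of two}\ \ge\frac{100Q}{\theta^2S^2},\qquad\Gamma^2=\frac{\theta\varepsilon}{440\eta S}. \tag{13}$$

Because $S^2\le Q$, we have $20Q/S^2\le\eta\le40Q/S^2$. The expected error is then at most $\varepsilon/10$. By Markov's inequality, the ideal run has error at most $\varepsilon$ with probability at least $9/10$.

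**Number of calls.** By Lemma 4(b), the ideal run uses at most $N=O(\theta^{-3}\log(1/\theta)\,Q/S)$ estimates. If $\sigma=0$, we take each estimate to be one exact gradient. The run is then ideal and deterministic, which proves the noiseless claim.

If $\sigma>0$, we use the robust mean of Nemirovski & Yudin (1983). Form $M=\lceil4\ln(10N)\rceil$ independent averages of $\lceil72\sigma^2/\zeta^2\rceil$ stochastic gradients each. Return one that lies within $2\zeta/3$ of more than half of them, or any one if none does.

By Chebyshev's inequality, each average is within $\zeta/3$ of the gradient with probability at least $7/8$. By Hoeffding's inequality, more than half of them are, except with probability at most $e^{-M/4}\le1/(10N)$. In that case a valid choice exists, and every valid choice has error at most $\zeta$.

Stop the actual run if it asks for more than $N$ estimates. By a union bound, it coincides with the ideal run with probability at least $9/10$. It therefore succeeds with probability at least $4/5$.

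Finally, (13) gives $\sigma^2/\Gamma^2=O_\alpha(V/S)$, and so $\sigma^2/\zeta^2=O_\alpha((V/S)\log^2(2Q))$. The number of calls is at most

$$NM\Big(1+\frac{72\sigma^2}{\zeta^2}\Big)+S\Big(1+\frac{\sigma^2}{\Gamma^2}\Big)=O_\alpha\Big(\frac QS\Big(1+\frac VS\Big)\log^3(2Q)\Big).\qquad∎$$

### A.3 Proof of Theorem 3

For the lower bounds, use (4) with $\ell=2\gamma\sqrt K$ and $\omega=D_0/\ell$. Then $f_b(0)\le\ell\omega\|b\|_\infty\le D_0$ and $\mu=4K/P\le1/12$.

If $\|\nabla f_b(\hat W)\|\le\gamma$, the maximizer in (3) has $\|q\|_1\le\sqrt K\gamma/\ell=1/2$. By (7), $\nu=0$, so $\|x(\hat W)-b\|_\infty\le\mu\le1/12$. Lemma 2 therefore applies. Substituting $\mu$, $\ell$ and $p$ gives (i) and (ii), where (ii) is trivial for $\sigma=0$.

For (iii), normalize $L=1$, which leaves $P$ and $\sigma/\gamma$ unchanged. Run $\mathrm{Straight}(0)$ once, with $\Gamma=\gamma/2$ and with $\Lambda$ the least power of two that is at least $5P/\theta^2$. Then $\eta\ge P$. With the robust means of Appendix A.2, the hypothesis of Lemma 4 holds with probability at least $9/10$, within the stated number of calls.

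On this event, Lemma 4(a) gives CP rank at most $k$. By Lemma 4(c), either $\|g\|\le2\Gamma=\gamma$, or

$$\eta\|g\|^2\le\langle g,0-w\rangle\le f(0)-f(w)\le D_0.$$

In the second case $\|g\|^2\le D_0/P=\gamma^2$ as well. ∎
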